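\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}
\tcbset{center,width=\textwidth,colback=blue!4,colframe=blue!25,coltitle=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{frontmatter}
\title{Universal thresholds for the injectivity and stability\\ of random ReLU layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ReLU layer from $\RR^n$ to $\RR^m$ with Gaussian weights is known to become injective at a sharp threshold $m/n=\alpha_*\approx 6.698$. We prove that the threshold is the same for weight vectors drawn from any symmetric log-concave distribution, and hence from any symmetric convex body. For independent entries with a symmetric law $\xi$ of finite variance, it is $\max\{\alpha_*,2/\PP(\xi\neq0)\}$. In all these cases, symmetric random biases do not move the threshold, and above it the lower Lipschitz bound has the optimal order $\sqrt n$. We also show that Gaussian ReLU layers, unlike Gaussian phase retrieval, are not exponentially unstable when they first become injective.
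\end{abstract}
\end{frontmatter}

\section{Introduction}

A layer of a neural network can be inverted in practice only if it is one-to-one and its inverse does not amplify errors too much. Layers are initialized at random, so one would like to know how wide a random layer must be to have these two properties. The exact width needed for injectivity has recently been found for Gaussian weights. However, weights are often uniform, quantized or pruned, and they usually come with a bias. We determine the exact width needed for both properties for a large class of distributions.

Given weight vectors $\phi_1,\dots,\phi_m\in\RR^n$ and a bias vector $b\in\RR^m$, the associated \emph{ReLU layer} is
\[
\cC:\RR^n\to\RR^m,\qquad x\mapsto\big(\max\{0,\ip{x}{\phi_i}-b_i\}\big)_{i=1}^m .
\]
Its \emph{optimal lower Lipschitz bound} $\kappa_L$ is the largest number such that $\|\cC(x)-\cC(y)\|\ge\kappa_L\|x-y\|$ for all $x,y$. We let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$, and say that an event holds \emph{with high probability} if its probability tends to $1$. The weight vectors are independent copies of a random vector $\phi$ from one of two models.\\

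\noindent
\textbf{A. Log-concave weights}. The vector $\phi$ has an even log-concave density and identity covariance. Its law may depend on $n$ in any way, and its coordinates need not be independent. Injectivity is invariant under linear changes of variables, so the covariance is only a normalization. This model thus covers the uniform distribution on every origin-symmetric convex body.\\

\noindent
\textbf{B. Independent weights}. The coordinates of $\phi$ are independent copies of a fixed symmetric random variable $\xi$ with $\EE\xi^2=1$. Atoms are allowed, so this model covers binary, ternary and randomly pruned weights.\\

In both models the biases $b_i$ are independent copies of a symmetric random variable, independent of the weights. This variable may depend on $n$ and may be zero. We set $p=1$ in Model A and $p=\PP(\xi\ne0)$ in Model B. We write $\alpha_*$ for the injectivity threshold of Gaussian layers without bias (Theorem~\ref{thm:xie}). Our main result reads as follows.

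\begin{tcolorbox}[title={\textbf{Theorem 1 (Universal threshold).}}]
\textit{Consider Model A or B, let $m/n\to\alpha$, and set}
\[
\alpha_c=\max\{\alpha_*,\,2/p\}.
\]
\textit{(i) If $\alpha<\alpha_c$, then with high probability $\cC$ is not one-to-one.}

\medskip
\textit{(ii) If $\alpha>\alpha_c$, then with high probability $\cC$ is one-to-one and}
\[
\kappa_L\ge c\sqrt n .
\]
\textit{Here $c>0$ depends only on $\alpha$ and, in Model B, on the law of $\xi$.}
\end{tcolorbox}

In particular, all symmetric convex bodies have the same threshold $\alpha_*$, and pruning leaves it unchanged until about $70\%$ of the weights are zero. The upper Lipschitz bound of $\cC$ is $O(\sqrt n)$ with high probability in Model A \cite{ALPT}, and in Model B if $\EE\xi^4<\infty$ \cite{YBK}. In these cases the condition number of the layer stays bounded for every $\alpha>\alpha_c$. Symmetry cannot be replaced by zero mean, even for bounded weights (Proposition~\ref{prop:skew}).

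The first bounds on the Gaussian threshold are due to Puthawala et al.~\cite{Put}. Maillard et al.~\cite{Mai} related the problem to the spherical perceptron and predicted a variational formula with numerical value $6.698$; see also \cite{Sto}. Xie \cite{Xie} proved this characterization of the threshold. Sharp bi-Lipschitz estimates for Gaussian layers with $m/n$ large are given in \cite{XZ}. For other weights, Maillard et al.\ point out that the perceptron free entropy at positive temperature is universal. They leave open the universality of the ground state, conjectured in \cite{Ger}, and its consequences for injectivity. General universality theorems such as \cite{MS} restrict $x$ to directions in which $\ip{x}{\phi}$ is nearly Gaussian. Injectivity concerns every input, and the term $2/p$ shows that exceptional directions can decide it.

To treat all inputs, we split each $x$ into a Gaussian part and a part taken from a list of size $e^{o(n)}$. The second part acts as a symmetric random bias. We then show that the expected minimal number of activated Gaussian vectors is convex in each activation probability, so that a symmetric bias cannot decrease it. The passage from frame bounds to $\kappa_L$ is provided by the theorem of Freeman and Haider \cite{FH}, whose constant does not depend on the dimension.

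Our second result concerns the loss of stability close to the threshold.

\begin{tcolorbox}[title={\textbf{Theorem 2 (Stability at the threshold).}}]
\textit{Let $\phi_1,\phi_2,\dots$ be independent standard Gaussian vectors, and let $b=0$.}

\medskip
\textit{(i) With high probability, for every $m$ for which $\cC$ is one-to-one,}
\[
\kappa_L\ge\exp(-n^{7/8}\log^2n).
\]
\textit{(ii) There is an absolute constant $C$ such that if $m/n\to\alpha_*+\varepsilon$ with $0<\varepsilon\le\frac12$, then with high probability}
\[
\exp\big(-C\varepsilon^{-3/4}\log\tfrac1\varepsilon\big)\le\frac{\kappa_L}{\sqrt n}\le C\varepsilon .
\]
\end{tcolorbox}

Real Gaussian phase retrieval first becomes injective at $m=2n-1$. There its optimal lower Lipschitz bound is $4^{-n+o(n)}$ \cite{Hag,Shm}, in line with a conjecture of Balan and Wang \cite{BW}. The two problems have parallel descriptions in terms of frame bounds \cite{FH}, but Theorem 2 shows that they behave differently at their thresholds. We do not determine the exact rate in (ii).\\

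Section~\ref{sec:inj} computes the minimal number of activated vectors in both models and proves Theorem 1(i). Section~\ref{sec:lip} proves Theorem 1(ii) and Theorem 2.

\section{Injectivity of random ReLU layers}\label{sec:inj}

\subsection{Frames and activated vectors}

The coordinates activated by $x\in\RR^n$ form the set $I(x)=\{i:\ip{x}{\phi_i}\ge b_i\}$. The smallest lower frame bound of an activated collection is
\[
A=\min_{x\in\RR^n}\ \min_{\|h\|=1}\ \sum_{i\in I(x)}\ip{h}{\phi_i}^2 .
\]

\begin{theorem}[Puthawala et al.~\cite{Put}, Haider et al.~\cite{HEB}, Freeman and Haider \cite{FH}]\label{thm:FH}
The layer $\cC$ is one-to-one if and only if $A>0$. In that case $\frac12\sqrt A\le\kappa_L\le\sqrt A$.
\end{theorem}

We call $x$ \emph{generic} if its coordinates are non-zero and $\ip{x}{\phi_i}\ne b_i$ whenever $\phi_i\neq0$. Every $I(x)$ contains $I(x')$ for some generic $x'$ near $x$. Hence lower bounds for $A$ and for $|I(x)|$ need only be checked at generic points.

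\begin{theorem}[Xie \cite{Xie}]\label{thm:xie}
There is a constant $\alpha_*$ with the following property. For standard Gaussian weights, $b=0$ and $m/n\to\alpha$, the probability that $\cC$ is one-to-one tends to $1$ if $\alpha>\alpha_*$ and to $0$ if $\alpha<\alpha_*$.
\end{theorem}

We do not use the formula for $\alpha_*$, only the bound $\alpha_*\le9.091$ \cite[Theorem 1.3]{Mai}.

Let $W$ be the matrix with rows $\phi_i$, and let $G$ be a matrix with independent standard Gaussian rows $g_i\in\RR^n$. The letters $g$ and $Z$ denote a standard Gaussian vector and scalar, independent of everything else, and $\Psi$ is the distribution function of $Z$. Unless stated otherwise, constants $C,c>0$ depend only on $\alpha$ and the law of $\xi$, and $n$ is large. We refer to \cite{Ver} for nets, Gaussian concentration, Gaussian operator norms, Sudakov's inequality and the bounded differences inequality.

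Three further standard facts will be needed. First, marginals and convolutions of log-concave laws are log-concave. A centered log-concave variable of variance $1$ has density at most $1$ and exponential tails with absolute constants. Second, in Model B the Kolmogorov--Rogozin inequality \cite{Rog} states that if $y$ has at least $k$ coordinates of modulus at least $s$, then
\begin{equation}\label{eq:KR}
\sup_{a\in\RR}\PP(|\ip{y}{\phi}-a|\le t)\le\frac{C(1+t/s)}{\sqrt k}.
\end{equation}
Third, by the law of large numbers, in both models we have with high probability
\begin{equation}\label{eq:HS}
\|W\|_{\HS}^2\le2mn .
\end{equation}

\subsection{Convexity in the activation probabilities}

For $\theta\in[-\infty,\infty]^m$ we define
\[
N(\theta)=\min_{\|x\|=1}\#\{i:\ip{x}{g_i}>\theta_i\}.
\]
A scalar argument stands for the constant vector. A fixed unit vector activates coordinate $i$ with probability $q_i=\Psi(-\theta_i)$. We regard the mean of $N$ as a function of these probabilities and set
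\[
H(q_1,\dots,q_m)=\EE N(\theta),\qquad \bar H(q)=H(q,\dots,q),\qquad \mu_m=\bar H(\tfrac12)=\EE N(0).
\]
Changing one row changes $N(\theta)$ by at most $1$, so
\begin{equation}\label{eq:conc}
\PP(|N(\theta)-\EE N(\theta)|\ge t)\le2e^{-2t^2/m}.
\end{equation}
The next lemma rests on a known formula for the density of a Gaussian maximum, see \cite{CCK}.

\begin{lemma}\label{lem:convex}
The function $H$ is non-decreasing and convex in each variable $q_i\in[0,1]$.
\end{lemma}

\begin{proof}
Condition on all rows other than $g_i$. Let $N'$ be the minimum defined by these rows and let $K$ be the set of minimizers. The count is lower semicontinuous in $x$, so $K$ is compact. We have $N(\theta)=N'+1$ if $\ip{x}{g_i}>\theta_i$ for all $x\in K$, and $N(\theta)=N'$ otherwise. By the symmetry of $g_i$, the first case has probability
\[
F(q_i)=\PP\big(M<\Psi^{-1}(q_i)\big),\qquad M=\max_{x\in K}\ip{x}{g}.
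\]
Clearly $F$ is non-decreasing, and it remains to show that it is convex.

Suppose that $K$ is finite. Splitting according to the almost surely unique maximizer $x$, and conditioning on $\ip{x}{g}=s$, gives
\[
\PP(M\le t)=\int_{-\infty}^t\sum_{x\in K}\PP\Big(\ip{y-\ip{y}{x}x}{g}\le(1-\ip{y}{x})s\ \ \forall y\in K\Big)\,d\Psi(s).
\]
The integrand is non-decreasing in $s$. Thus $q\mapsto\PP(M\le\Psi^{-1}(q))$ is convex on $(0,1)$. This passes to compact $K$ by taking the limit along increasing finite sets with dense union. A convex function on $(0,1)$ is continuous, so $M$ has no atoms and this function equals $F$. Finally, $F(q)\le q$, $F(0)=0$ and $F(1)=1$, so $F$ is convex on $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:H}
The following hold.
\begin{enumerate}[(i)]
\item If $\theta_1,\dots,\theta_m$ and $G$ are independent and $\PP(Z>\theta_i)\ge q$ for all $i$, then $\EE N(\theta)\ge\bar H(q)$.
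\item If $0\le q\le q'\le\frac34$, then $\bar H(q')-\bar H(q)\le4m(q'-q)$.
\item The function $\bar H(q)/q$ is non-decreasing.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Jensen's inequality in each variable. For (ii), note that a convex non-decreasing function that varies by at most $1$ on $[0,1]$ has slope at most $4$ on $[0,\frac34]$. For (iii), delete each row independently with probability $1-\lambda$, by setting its threshold to $+\infty$. By (i), the expected minimum is then at least $\bar H(\lambda q)$. Evaluating at a minimizer of the original problem shows that it is at most $\lambda\bar H(q)$.
\end{proof}

\begin{proposition}\label{prop:mu}
Let $m/n\to\alpha$. If $\alpha<\alpha_*$, then $\limsup\mu_m/n\le\alpha/\alpha_*$. If $\alpha>\alpha_*$, then
\[
\frac{\alpha}{\alpha_*}\le\liminf\frac{\mu_m}n\le\limsup\frac{\mu_m}n\le1+\frac{\alpha-\alpha_*}2 .
\]
Moreover, $\mu_m\le m/2$ and $\alpha_*\ge4$.
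\end{proposition}

\begin{proof}
Almost surely, the Gaussian layer without bias is one-to-one if and only if $N(0)\ge n$ \cite[Proposition 1.1]{Mai}. By Theorem~\ref{thm:xie}, we have $\mu_m\ge n-o(n)$ at every ratio above $\alpha_*$ and $\mu_m\le n+o(n)$ at every ratio below it. For fixed $n$, deleting a random row shows that $\mu_m/m$ is non-decreasing, and adding a row shows that $\mu_{m+1}\le\mu_m+\frac12$. Comparison with ratios close to $\alpha_*$ gives the bounds on $\mu_m$.

By Cover's theorem \cite{Cov}, $N(0)=0$ with high probability if $\alpha<2$. Hence $\limsup\mu_m/n\le(\alpha-2)/2<1$ for $2\le\alpha<4$, which gives $\alpha_*\ge4$.
\end{proof}

\subsection{Comparison with Gaussian weights}

For $V\subset\RR^n$ and a random pair $(\phi,\theta)\in\RR^n\times\RR$, we set
\[
\Delta_k(V;\phi,\theta)=\sup\Big|\EE F\big((\ip{v_j}{\phi}-\theta)_{j\le k}\big)-\EE F\big((\ip{v_j}{g}-\theta)_{j\le k}\big)\Big|.
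\]
The supremum is over $v_1,\dots,v_k\in V$ and $1$-Lipschitz functions $F:\RR^k\to[-1,1]$. The following is a version of Lindeberg's exchange argument, as used in \cite{Cha,MS}.

\begin{lemma}\label{lem:swap}
For $0<\delta\le\frac1{10}$ and $B\ge1$ there are $k\in\mathbb N$ and $\gamma>0$ with the following property. Let $V$ be non-empty with $\log|V|\le Bm$. Let $(\phi_i,\theta_i)_{i\le m}$ be independent pairs, independent of $G$, with $\Delta_k(V;\phi_i,\theta_i)\le\gamma$. Then every $\delta^{-1}$-Lipschitz function $f:\RR\to[0,1]$ satisfies
\[
\Big|\EE\min_{v\in V}\sum_if(\ip{v}{\phi_i}-\theta_i)-\EE\min_{v\in V}\sum_if(\ip{v}{g_i}-\theta_i)\Big|\le\delta m .
\]
\end{lemma}

\begin{proof}
Let $\beta=4B/\delta$. Replacing $\min_vY_v$ by $-\beta^{-1}\log\sum_ve^{-\beta Y_v}$ changes each minimum by at most $\delta m/4$. We now exchange the rows one at a time. Given all other rows, row $i$ contributes
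\[
-\beta^{-1}\log\int e^{-\beta f(\ip{v}{\phi_i}-\theta_i)}\,d\nu(v),
\]
where $\nu$ is a probability measure on $V$ determined by the other rows. Choose a polynomial that is within $\delta/8$ of $-\beta^{-1}\log$ on $[e^{-\beta},1]$, and let $k$ be its degree. For $j\le k$, the $j$th power of the integral is an average over $v_1,\dots,v_j$ of a function of $(\ip{v_l}{\phi_i}-\theta_i)_{l\le j}$ that is bounded by $1$ and $(k\beta/\delta)$-Lipschitz. Hence exchanging $\phi_i$ for $g_i$ changes the expected contribution by at most $\delta/4+C(\delta,B)\gamma$. This is at most $\delta/2$ for small $\gamma$.
\end{proof}

Together with convexity, this yields a lower bound that does not depend on the size of the thresholds $\theta_i$.

\begin{proposition}\label{prop:compare}
In the setting of Lemma~\ref{lem:swap}, let $r\ge0$ and suppose that $r\le\|v\|\le r+\delta$ for all $v\in V$. Suppose also that each $\theta_i$ is symmetric and satisfies $\PP(|rZ-\theta_i|\le t)\le4t$ for all $t>0$. Then, with probability at least $1-e^{-2\delta^2m}$,
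\[
\min_{v\in V}\#\{i:\ip{v}{\phi_i}>\theta_i+2\delta\}\ge\mu_m-C\sqrt\delta\,m,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Take a $\delta^{-1}$-Lipschitz $f$ with $\mathbf 1_{(3\delta,\infty)}\le f\le\mathbf 1_{(2\delta,\infty)}$. Let $\theta_i^*\in[-\infty,\infty]$ be the infimum of those $z$ for which $sz>\theta_i+3\delta$ for all $s\in[r,r+\delta]$. Write $v=\|v\|x$ with $\|x\|=1$. If $\ip{x}{g_i}>\theta_i^*$, then $f(\ip{v}{g_i}-\theta_i)=1$. Thus the Gaussian minimum in Lemma~\ref{lem:swap} is at least $N(\theta^*)$. Since $rZ-\theta_i$ is symmetric,
\[
\PP(Z>\theta_i^*)\ge\PP(rZ-\theta_i>4\sqrt\delta)-\PP(|Z|>\delta^{-1/2})\ge\tfrac12-9\sqrt\delta .
\]
Corollary~\ref{cor:H} gives $\EE N(\theta^*)\ge\mu_m-36\sqrt\delta\,m$. Now apply Lemma~\ref{lem:swap}, followed by the bounded differences inequality with deviation $\delta m$.
\end{proof}

To reduce to finite sets using only \eqref{eq:HS}, we follow the random rounding method of Livshyts \cite{Liv}. For $0<\tau\le\frac12$, let $\Lambda_\tau$ be the set of points of $\frac\tau{\sqrt n}\mathbb Z^n$ with norm in $[1-\tau,1+\tau]$. By a volume comparison, at most $(Cn/(\tau^2k))^{k/2}$ of them are supported on $k$ given coordinates. In particular $|\Lambda_\tau|\le(C/\tau)^n$.

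\begin{lemma}\label{lem:round}
Assume \eqref{eq:HS}. For every unit vector $x$ there is $y\in\Lambda_\tau$ with $\operatorname{supp}y\subset\operatorname{supp}x$, $\|x-y\|_\infty\le\tau/\sqrt n$ and
\[
\|W(x-y)\|^2\le2\tau^2m,\qquad|\operatorname{supp}y|\le3\sum_j\min\{1,\sqrt n|x_j|/\tau\}.
\]
\end{lemma}

\begin{proof}
Round each coordinate independently to an adjacent multiple of $\tau/\sqrt n$, so that $\EE y=x$. Then $\EE\|W(x-y)\|^2\le\tau^2\|W\|_{\HS}^2/(4n)\le\tau^2m/2$, and $\PP(y_j\ne0)\le\min\{1,\sqrt n|x_j|/\tau\}$. By Markov's inequality, the two displayed bounds fail with probability at most $\frac14$ and $\frac13$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $L\subset\RR^m$ be a subspace of dimension at most $d$, and let $0<\delta<1$. There is $\Theta\subset L$ with $|\Theta|\le(Cmn^2/\delta)^d$ such that for each $\ell\in L$ some $\ell'\in\Theta$ satisfies
\[
t>s\ell_i'+\delta\ \Longrightarrow\ t>s\ell_i\qquad\text{for all }i\le m,\ s=\pm1,\ |t|\le n^2 .
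\]
\end{lemma}

\begin{proof}
Consider the $M\le Cmn^2/\delta$ affine functions $\ell\mapsto\ell_i-j\delta$ with $j\in\mathbb Z$ and $|j|\delta\le n^2+2$. On $L$ they take at most $(2M+1)^d$ sign patterns in $\{-,0,+\}^M$. Choose one point for each pattern. If $\ell$ and $\ell'$ have the same pattern, then for each $i$ either $|\ell_i-\ell_i'|\le\delta$, or both numbers have the same sign and modulus above $n^2$.
\end{proof}

\subsection{Gaussian directions of a log-concave vector}

In Model B, the non-Gaussian behavior of $\ip{x}{\phi}$ comes from the few large coordinates of $x$. Model A has no preferred coordinates, and we use cumulants instead. We rely on Klartag's theorem \cite{Kla} that every log-concave $\phi$ with identity covariance satisfies
\begin{equation}\label{eq:poincare}
\operatorname{Var}F(\phi)\le C_P\,\EE\|\nabla F(\phi)\|^2,\qquad C_P=C\log n,
\end{equation}
for all smooth $F$, with an absolute constant $C$.

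\begin{proposition}\label{prop:lc}
In Model A there are a set $\cU\subset\RR^n$ with $0\in\cU$ and $\log|\cU|=o(n)$, and sets $V(u)$ of vectors of norm at most $3$, such that the following hold.
\begin{enumerate}[(i)]
\item Every $y$ with $\|y\|\le2$ equals $u+v$ for some $u\in\cU$ and $v\in V(u)$.
\item For each fixed $k$ we have $\Delta_k(V(u);\phi,\ell-\ip{u}{\phi})\to0$, uniformly over $u\in\cU$ and over random variables $\ell$ independent of $\phi$.
\item The set $V(0)$ contains a fraction $1-o(1)$ of the unit sphere.
\end{enumerate}
\end{proposition}

The first step of the proof iterates \eqref{eq:poincare}, as is done for higher order concentration \cite{AW}. The second is a tensor estimate of the type proved by Lata{\l}a \cite{Lat}, by the variational method used in \cite{Ade}. Exploiting a set of gradients of small Gaussian width is an idea from \cite{Eld}.

\begin{proof}
\emph{Step 1: cumulants.} Let $T_k$ be the $k$th derivative at $0$ of $t\mapsto\log\EE e^{\ip{t}{\phi}}$. This symmetric $k$-linear form gives the joint cumulants of $k$ marginals of $\phi$. Define the Appell polynomials $P_k$, whose values are symmetric $k$-tensors, by
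\[
\frac{e^{\ip{t}{y}}}{\EE e^{\ip{t}{\phi}}}=\sum_{k\ge0}\frac{\ip{P_k(y)}{t^{\otimes k}}}{k!}\qquad\text{for small }t .
\]
Comparing coefficients gives $P_0=1$ and, for $k\ge1$ and every symmetric $k$-tensor $S$,
\begin{gather*}
\EE P_k(\phi)=0,\qquad\partial_j\ip{P_k}{S}=k\ip{P_{k-1}}{S(e_j,\cdot)},\\
\EE\big[\ip{x}{\phi}\ip{P_k(\phi)}{S}\big]=\ip{T_{k+1}(x,\cdot)}{S}.
\end{gather*}
The first two identities, \eqref{eq:poincare} and induction give $\EE\ip{P_k(\phi)}{S}^2\le M_k^2\|S\|_{\HS}^2$ with $M_k=k!\,C_P^{k/2}$. By the third identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cum}
\|T_{k+1}(x,\cdot)\|_{\HS}\le M_k\|x\|,\qquad\text{and hence}\qquad\|T_{k+1}\|_{\HS}\le M_k\sqrt n .
\end{equation}

\emph{Step 2: Gaussian width.} Let $k\ge2$. For $w\in(\RR^n)^k$ put $D(w)=M_k^{-1}T_{k+1}(w_1,\dots,w_k,\cdot)\in\RR^n$. Let $\cD_k$ consist of all $D(x)$ with $\|x_1\|,\dots,\|x_k\|\le1$. It is a symmetric subset of the unit ball.

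Let $\nu_x$ be the Gaussian measure on $(\RR^n)^k$ with mean $x$ and covariance $n^{-1/2}\mathrm{Id}$. Its relative entropy with respect to $\nu_0$ is at most $k\sqrt n/2$. By multilinearity, $\int D\,d\nu_x=D(x)$, and $D$ splits under $\nu_x$ into $2^k$ orthogonal terms. By \eqref{eq:cum}, each term that contains some $x_j$ has mean square norm at most $1$. The remaining term has mean square norm at most $n^{-k/2}n\le1$. Hence $\int\|D\|^2d\nu_x\le2^k$. The variational formula for relative entropy gives, for $\lambda>0$,
\[
\lambda\ip{D(x)}{g}\le\frac{\lambda^22^k}2+\frac{k\sqrt n}2+\log\int e^{\lambda\ip{D}{g}-\lambda^2\|D\|^2/2}\,d\nu_0 .
\]
The last term does not depend on $x$, and its mean over $g$ is at most $0$ by Jensen's inequality. Optimizing $\lambda$ gives $\EE\sup_{d\in\cD_k}\ip{d}{g}\le(k2^k)^{1/2}n^{1/4}$.

The union $\cD$ of the sets $\cD_k$ with $2\le k\le\log\log n$ therefore has Gaussian width at most $n^{3/10}$. Set $\zeta=n^{-1/20}$. By Sudakov's inequality there is a $\zeta$-net $\cD'\subset\cD$ with $\log|\cD'|\le Cn^{7/10}$.

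\emph{Step 3: decomposition.} For each subspace spanned by at most $4/\zeta^2$ elements of $\cD'$, choose a maximal $\zeta$-separated subset of its ball of radius $2$. Let $\cU$ be the union of these sets and $\{0\}$. Then $\log|\cU|\le Cn^{4/5}$. Define
\[
V(u)=\{v:\|v\|\le3,\ |\ip{v}{d}|\le2\zeta\text{ for all }d\in\cD'\cup\{u\}\}.
\]
Let $\|y\|\le2$. We build a subspace with orthogonal projection $Q$, starting from $\{0\}$. As long as some $d\in\cD'$ has $|\ip{y-Qy}{d}|>\zeta$, we add $d$ to the subspace. Each step lowers $\|y-Qy\|^2$ by at least $\zeta^2$, so there are at most $4/\zeta^2$ steps. Choose $u\in\cU$ in the final subspace with $\|u-Qy\|\le\zeta$. Then $y-u\in V(u)$, which proves (i). Part (iii) holds because the excluded fraction of the sphere is at most $2|\cD'|e^{-2\zeta^2n}\to0$.

For (ii), take arbitrary sequences $u\in\cU$ and $v_1,\dots,v_k\in V(u)$, and compare
\[
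(\ip{v_1}{\phi},\dots,\ip{v_k}{\phi},\ip{u}{\phi})\quad\text{and}\quad(\ip{v_1}{g},\dots,\ip{v_k}{g},\ip{u}{\phi}).
\]
Both vectors are centered, their covariances differ by at most $2\zeta$ in each entry, and their last coordinates agree. Consider a joint cumulant of fixed order $j+1\ge3$ that involves some $v_l$. It vanishes for the second vector. For the first it is at most $5\zeta\,3^jM_j\to0$ in modulus, since $|\ip{v_l}{d}|\le5\zeta$ for all $d\in\cD$. Thus all moments agree asymptotically. Both vectors have uniformly exponential tails, so along any subsequence on which both converge in law, the limits coincide. Their bounded Lipschitz distance therefore tends to $0$. Conditioning on $\ell$ gives (ii).
\end{proof}

\subsection{The number of activated vectors}

We now show that the minimal number of activated vectors is the same in all our models. For $b=0$ in Model A, this says that the halfspace depth of the origin in the sample is asymptotically independent of the distribution.

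\begin{theorem}\label{thm:count}
In Models A and B, if $m/n\to\alpha$, then
\[
\frac1n\Big(\min_{x\in\RR^n}|I(x)|-\mu_m\Big)\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Fix $0<\delta\le\frac1{10}$. We show that with high probability the difference is at most $C\sqrt\delta\,m$ in modulus. Set $\eta=n^{-1/8}$. In Model B, Lindeberg's central limit theorem shows that for fixed $k$,
\begin{equation}\label{eq:clt}
\Delta_k(V;\phi,\theta)\to0,
\end{equation}
uniformly over sets $V\subset\{v:\|v\|\le2,\ \|v\|_\infty\le2\eta\}$ and over $\theta$ independent of $(\ip{v}{\phi})_{v\in V}$.

\emph{Upper bound.} Let $\cG$ be the set of unit vectors in $V(0)$ in Model A, and of unit vectors with $\|x\|_\infty\le\eta$ in Model B. In both cases $\cG$ covers a fraction $1-o(1)$ of the sphere, and $\Delta_k(\cG;\phi,0)\to0$. Let $V\subset\cG$ be a maximal $\delta^2$-separated set.

The set of minimizers of $N(-3\delta)$ has a rotation invariant law, so it meets $\cG$ with high probability. By Corollary~\ref{cor:H} and \eqref{eq:conc}, we also have $N(-3\delta)\le\mu_m+C\delta m$ and $\|G\|^2\le Cm$ with high probability. Moving such a minimizer to the nearest $v\in V$ changes at most $C\delta^2m$ of the inner products by more than $\delta$. Thus $\#\{i:\ip{v}{g_i}>-2\delta\}\le\mu_m+C\delta m$.

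Apply Lemma~\ref{lem:swap} with $\theta_i=0$ and $\mathbf 1_{(-\delta,\infty)}\le f\le\mathbf 1_{(-2\delta,\infty)}$, and then the bounded differences inequality. With high probability there is $v\in V$ for which $\{i:\ip{v}{\phi_i}>-\delta\}$ has at most $\mu_m+C\delta m$ elements. This set contains $I(Rv)$ for large $R$.

\emph{Lower bound in Model A.} Write $b_i=s_i|b_i|$ with independent uniform signs $s_i$, and condition on the moduli. Let $\Theta$ be the set given by Lemma~\ref{lem:net} for the span of $(|b_i|)_i$. Suppose that \eqref{eq:HS} holds and let $x\ne0$. Round $x/\|x\|$ to $y\in\Lambda_{\delta^2}$ by Lemma~\ref{lem:round}. This changes at most $2\delta^2m$ inner products by more than $\delta$. Let $\ell'\in\Theta$ correspond to $(|b_i|/\|x\|)_i$. Since $\|\phi_i\|\le n^2$, we obtain
\begin{equation}\label{eq:reduce}
|I(x)|\ge\#\{i:\ip{y}{\phi_i}>s_i\ell_i'+2\delta\}-2\delta^2m .
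\end{equation}
For $\ell'\in\Theta$, $u\in\cU$ and $r\in\delta\mathbb Z\cap[0,3]$, set
\[
V=\{v\in V(u):u+v\in\Lambda_{\delta^2},\ r\le\|v\|\le r+\delta\},\qquad\theta_i=s_i\ell_i'-\ip{u}{\phi_i}.
\]
Each $\theta_i$ is symmetric. If $V$ is non-empty, then $r+\|u\|\ge1-2\delta$. In that case $rZ+\ip{u}{\phi_i}$ is log-concave with variance at least $\frac14$, so its density is at most $2$. By Proposition~\ref{prop:lc}(ii), Proposition~\ref{prop:compare} applies to all these triples $(\ell',u,r)$. There are $e^{o(n)}$ triples, and by Proposition~\ref{prop:lc}(i) they cover all pairs $(\ell',y)$. A union bound and \eqref{eq:reduce} give the claim.

\emph{Lower bound in Model B.} Again suppose \eqref{eq:HS}, and let $K=\lfloor\sqrt n\rfloor$. For generic $x$, let $x_1^*\ge\dots\ge x_n^*>0$ be the moduli of its coordinates, and set $r_k^2=\sum_{j>k}(x_j^*)^2$. There are two cases.

Suppose first that $x_{k+1}^*\le\eta r_k$ for some $0\le k<2K$. Let $J$ be the set of the $k$ largest coordinates, and write $x=u+v$ with $u$ supported on $J$ and $v$ supported off $J$. Then $\|v\|_\infty\le\eta\|v\|$. For each fixed $J$, symmetry allows us to write $(b_i,(\phi_{ij})_{j\in J})=s_ia_i$, with uniform signs $s_i$ independent of the vectors $a_i$ and of the other entries. Condition on the $a_i$, and let $L$ be the column space of the matrix with rows $a_i$. Then
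\[
\frac{b_i-\ip{u}{\phi_i}}{\|v\|}=s_i\ell_i\quad\text{for some }\ell\in L,\qquad\dim L\le2K .
\]
Applying Lemma~\ref{lem:round} to $v/\|v\|$ and Lemma~\ref{lem:net} to $L$ gives \eqref{eq:reduce} with $y$ in
\[
V=\{y\in\Lambda_{\delta^2}:\operatorname{supp}y\cap J=\emptyset,\ \|y\|_\infty\le2\eta\}.
\]
By \eqref{eq:clt}, Proposition~\ref{prop:compare} applies with $\theta_i=s_i\ell_i'$ and $r=1-\delta^2$. A union bound over the $e^{O(\sqrt n\log n)}$ pairs $(J,\ell')$ settles this case.

Otherwise $r_{k+1}^2\le(1-\eta^2)r_k^2$ for all $k<2K$. It follows that
\[
r_{2K}\|W\|_{\HS}\le e^{-K\eta^2/2}\sqrt n\,x_K^*\|W\|_{\HS}\le x_K^*/n .
\]
Let $u$ be the restriction of $x$ to its $2K$ largest coordinates. Then $I(x)$ contains every $i$ with $\ip{u}{\phi_i}-b_i>x_K^*/n$. For deterministic $x$, this event has probability at least $\frac12-C/\sqrt K$, by symmetry and \eqref{eq:KR}. It is defined by a halfspace in $2K+1$ of the variables. The Vapnik--Chervonenkis inequality \cite{VC} bounds the probability that some halfspace in $\RR^d$ has empirical frequency more than $\delta$ from its probability by $8(m+1)^{d+1}e^{-\delta^2m/32}$. We take a union bound over the supports of $u$. With high probability, all $x$ of the second kind satisfy $|I(x)|\ge(\frac12-2\delta)m\ge\mu_m-2\delta m$.
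\end{proof}

\subsection{Failure of injectivity}

If weights can vanish, then a large activated collection can still fail to be a frame. The proof of the next result combines the classical recursion for counting cells \cite{Cov} with an observation of Odlyzko \cite{Odl}. For binary vectors, the feasibility statement in it is due to F\"uredi \cite{Fur}.

\begin{proposition}\label{prop:zero}
In Model B, if $\alpha<2/p$, then with high probability there is $x$ such that $\phi_i\perp e_1$ for all $i\in I(x)$.
\end{proposition}

\begin{proof}
Condition on the first column of $W$. For some $\gamma>0$, with high probability it has $M\le(2-3\gamma)n$ non-zero entries. Let $\psi_1,\dots,\psi_M\in\RR^{n-1}$ be the corresponding rows without their first coordinate. It suffices to find $v$ with $\ip{v}{\psi_i}<0$ for all $i$, since we can then take $x=(0,Rv)$ with $R$ large.

For a subspace $U$, let $c_i(U)$ be the number of patterns $(\operatorname{sign}\ip{v}{\psi_j})_{j\ge i}$ without zeros that are realized by some $v\in U$, and set $c_{M+1}=1$. By symmetry, the desired $v$ exists with probability $2^{-M}\EE c_1(\RR^{n-1})$. A hyperplane splits exactly those open cells that it meets, so
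\[
c_i(U)=c_{i+1}(U)+c_{i+1}(U\cap\psi_i^\perp)\qquad\text{unless }\psi_i\perp U .
\]
Let $U_1=\RR^{n-1}$, and let $U_{i+1}$ be $U_i$ or $U_i\cap\psi_i^\perp$ according to a fair coin. By the recursion, $2^{-M}\EE c_1(\RR^{n-1})$ is at least the probability that no $\psi_i$ is orthogonal to $U_i$.

With high probability the coins ensure that $\dim U_i\ge\gamma n$ for all $i$. The subspace $U_i$ is independent of $\psi_i$, and the condition $\psi_i\perp U_i$ determines $\dim U_i$ coordinates of $\psi_i$ from the others. Hence the failure probability is at most $Ma^{\gamma n}+o(1)$, where $a=\sup_t\PP(\xi=t)<1$.
\end{proof}

\begin{proof}[Proof of Theorem 1(i)]
If $\alpha<\alpha_*$, then Theorem~\ref{thm:count} and Proposition~\ref{prop:mu} give, with high probability, an $x$ with $|I(x)|<n$. If $\alpha<2/p$ in Model B, we use Proposition~\ref{prop:zero}. In both cases $A=0$. In Model A we have $\alpha_c=\alpha_*$, so no other case arises.
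\end{proof}

For centered weights that are not symmetric, there is no universal threshold.

\begin{proposition}\label{prop:skew}
For every $\alpha$ there is a bounded $\xi$ with a smooth density, mean $0$ and variance $1$ such that the layer with independent entries $\xi$, $b=0$ and $m/n\to\alpha$ is with high probability not one-to-one.
\end{proposition}

\begin{proof}
Choose such a $\xi$ with $\PP(\xi\ge0)<1/\alpha$, by smoothing a two-point law. Then $|I(e_1)|<n$ with high probability.
\end{proof}

\begin{problem}
What is the injectivity threshold for centered weights that are not symmetric? In particular, does it equal $\alpha_*$ for every convex body with barycenter at the origin?
\end{problem}

\section{Optimal lower Lipschitz bounds}\label{sec:lip}

\subsection{Stability above the threshold}

By Theorem~\ref{thm:FH}, it remains to bound $\sum_{i\in I(x)}\ip{h}{\phi_i}^2$ from below. As is usual for least singular values \cite{RV}, we treat spread and nearly sparse directions $h$ separately. The first kind requires $\alpha>\alpha_*$, and the second brings in the condition $\alpha>2/p$.

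\begin{proof}[Proof of Theorem 1(ii)]
We work on the event \eqref{eq:HS}. In Model B, we call a unit vector $h$ \emph{spread} if at least $\tau^2n$ of its coordinates have modulus at least $\tau^2/\sqrt n$, where $\tau>0$ is chosen below. In Model A, we call every unit vector spread.

\emph{Directions that are not spread.} This part concerns only Model B. Since $\alpha>\max\{4,2/p\}$, we can fix $p'<\min\{p,\frac12\}$ and $\beta$ with $2<\beta<\alpha p'$. We claim that there is $a>0$, independent of $n$, with
\begin{equation}\label{eq:sb}
\PP(|\ip{y}{\phi}|>2a)\ge p'\qquad\text{whenever }\|y\|\ge\tfrac12 .
\end{equation}
It suffices to consider $\|y\|=\frac12$. If $\|y\|_\infty\ge\sqrt a$, we condition on all other coordinates. The complementary probability is then at most $\sup_t\PP(|\xi-t|\le2\sqrt a)$. As $a\to0$, this tends to the largest atom of $\xi$, which is at most $\max\{1-p,\frac12\}$ by symmetry. If $\|y\|_\infty<\sqrt a$, the complementary probability tends to $0$ uniformly, by Lindeberg's theorem. This proves \eqref{eq:sb}.

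Fix $y$ with $\|y\|\ge\frac12$. With probability at least $1-e^{-cn}$, there are $M=\lceil\beta n\rceil$ indices with $|\ip{y}{\phi_i}|>2a$. Condition on the pairs $(\phi_i,b_i)$ up to sign, and take the first $M$ such indices. Their hyperplanes $\ip{x}{\phi_i}=b_i$ cut $\RR^n$ into at most $\sum_{j\le n}\binom Mj$ cells. In each cell, the random signs activate a uniformly random subset of these indices. The probability that some generic $x$ activates fewer than $2\gamma'n$ of them is thus at most
\[
2^{-M}\sum_{j\le n}\binom Mj\sum_{j\le2\gamma'n}\binom Mj\le e^{-cn}
\]
for a small $\gamma'>0$, because $\beta>2$. The constants $a$, $c$ and $\gamma'$ do not depend on $\tau$.

If $h$ is not spread, then Lemma~\ref{lem:round} rounds it to $y\in\Lambda_\tau$ with $|\operatorname{supp}y|\le6\tau n$. There are at most $e^{C\tau\log(1/\tau)n}$ such points. For small $\tau$, the conclusion of the previous paragraph holds for all of them with high probability. At most $2\tau^2m/a^2$ indices have $|\ip{h-y}{\phi_i}|>a$, and this is at most $\gamma'n$ for small $\tau$. Fixing such a $\tau$, we obtain for all generic $x$
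\[
\sum_{i\in I(x)}\ip{h}{\phi_i}^2\ge\gamma'a^2n .
\]

\emph{Spread directions.} Choose $\gamma>0$ with $1+3\gamma<\alpha/\alpha_*$. By Theorem~\ref{thm:count} and Proposition~\ref{prop:mu}, with high probability $|I(x)|\ge(1+3\gamma)n$ for all $x$. Let $\delta>0$ be small and set $\tau'=\delta\sqrt{\gamma/(4\alpha)}$. Round a spread $h$ to $y\in\Lambda_{\tau'}$. Then at most $\gamma n$ indices have $|\ip{h-y}{\phi_i}|>\delta$.

In Model B, if $\delta$ is small, $y$ has at least $\tau^2n$ coordinates of modulus at least $\tau^2/(2\sqrt n)$. For all points of $\Lambda_{\tau'}$ with this property, and large $n$, \eqref{eq:KR} gives $\PP(|\ip{y}{\phi}|\le2\delta)\le C\delta$. In Model A, the density bound gives the same estimate for all $y\in\Lambda_{\tau'}$. The probability that one of these points has $|\ip{y}{\phi_i}|\le2\delta$ for at least $(1+\gamma)n$ indices is at most
\[
(C/\delta)^n\,2^m\,(C\delta)^{(1+\gamma)n}.
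\]
This tends to $0$ once $\delta$ is small enough. Hence every spread $h$ has $|\ip{h}{\phi_i}|\le\delta$ for at most $(1+2\gamma)n$ indices, and
\[
\sum_{i\in I(x)}\ip{h}{\phi_i}^2\ge\gamma\delta^2n\qquad\text{for all }x .
\]
The two cases give $A\ge cn$, and Theorem~\ref{thm:FH} completes the proof.
\end{proof}

\subsection{Stability at the threshold}

From now on $W=G$, $b=0$ and $n\le m\le10n$, and all constants are absolute. A union bound over all $2^m$ subsets would give $e^{-Cn}$ in Theorem 2(i) and $e^{-C/\varepsilon}$ in (ii). We improve on this by showing that few activated sets have nearly minimal size. Set $\rho_0=n^{-1/2}\log n$. We call an event \emph{typical} if it has probability at least $1-Ce^{-c\log^2n}$.

\begin{lemma}\label{lem:width}
Suppose that $\mu_m\ge n/2$ and $\rho_0\le\rho\le\frac1{20}$. Typically, the set
\[
K_\rho(G)=\big\{x:\|x\|=1,\ \#\{i:\ip{x}{g_i}>\rho\}\le\mu_m+\rho n\big\}
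\]
is empty or has Gaussian width at most $C\sqrt{\rho n}$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:H}(iii), $\EE N(-10\rho)\ge2\Psi(10\rho)\mu_m\ge\mu_m+3\rho n$. By \eqref{eq:conc}, typically $N(-10\rho)>\mu_m+\rho n$.

Let $\bar g$ be the mean of the rows, and set $\lambda=\sqrt{1+\rho m/n}-1\le5\rho$. The families $(g_i+\lambda\bar g)_i$ and $(g_i-\sqrt{\rho/n}\,g)_i$ have the same law. Indeed, each is $(g_i-\bar g)_i$ shifted by an independent Gaussian vector with covariance $(1/m+\rho/n)\mathrm{Id}$. Typically $\|\lambda\bar g\|\le10\rho$. It follows that, typically in $(G,g)$, every unit vector $x$ satisfies
\[
\#\{i:\ip{x}{g_i}-\sqrt{\rho/n}\,\ip{x}{g}>-20\rho\}>\mu_m+\rho n .
\]
On this event, every $x\in K_\rho(G)$ has $\ip{x}{g}<21\sqrt{\rho n}$. By Fubini's theorem, for typical $G$ the median over $g$ of $\sup_{x\in K_\rho(G)}\ip{x}{g}$ is at most $21\sqrt{\rho n}$. By Gaussian concentration, its mean exceeds its median by at most a constant.
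\end{proof}

We also need a bound for the least singular value of a shifted Gaussian matrix. Estimates of this kind are known \cite{BC}, and we include a short proof.

\begin{lemma}\label{lem:smin}
Let $1\le j\le10n$. Let $X$ be an $(n+j-1)\times n$ matrix with independent Gaussian entries of variance $t^2$ and arbitrary means. Then for all $\delta>0$,
\[
\PP\big(\sigma_{\min}(X)\le\delta tj/\sqrt n\big)\le(C\delta)^{j/2}.
\]
\end{lemma}

\begin{proof}
Let $h$ be a unit right singular vector for $\sigma_{\min}$, and set $k=j/2$. For a fixed unit vector $u$, let $d_u$ be the distance from $Xu$ to $X(u^\perp)$. Then
\[
\ip{u}{h}^2\sigma_{\min}^{-2}\le\ip{(X^TX)^{-1}u}{u}=d_u^{-2}.
\]
Given $X$ on $u^\perp$, the distance $d_u$ is the norm of a Gaussian vector in $\RR^j$ with covariance $t^2\mathrm{Id}$. This norm is stochastically smallest when the mean is zero, so
\[
\EE d_u^{-k}\le t^{-k}2^{-k/2}\,\Gamma(j/4)/\Gamma(j/2)\le\big(C/(t\sqrt j)\big)^k .
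\]
The average of $|\ip{u}{h}|^k$ over the unit sphere is at least $(c\sqrt{j/n})^k$. Hence $\EE\sigma_{\min}^{-k}\le(C\sqrt n/(tj))^k$, and Markov's inequality gives the result.
\end{proof}

We write $G_S$ for the matrix with rows $(g_i)_{i\in S}$.

\begin{proposition}\label{prop:edge}
Let $1\le j\le m-n+1$ and $\rho=4\max\{j/n,\rho_0\}$. Typically, either $\cC$ is not one-to-one, or every generic $x$ with $|I(x)|=n+j-1$ satisfies
\[
\sigma_{\min}(G_{I(x)})\ge\sqrt n\,\exp\Big(-C\,\frac nj\,\rho^{1/4}\log\big(e+\tfrac1\rho\big)\Big).
\]
\end{proposition}

\begin{proof}
If $\mu_m<n-\rho_0n$, then by \eqref{eq:conc} the layer is typically not one-to-one. We may thus assume that $\mu_m\ge n-\rho_0n$, so that $n+j-1\le\mu_m+\rho n/2$. If $\rho$ exceeds a small absolute constant, then $j\ge cn$. In that case the claim follows from Lemma~\ref{lem:smin} and a union bound over all subsets. So let $\rho$ be small.

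Set $t=\rho^2$ and $\eta=\rho^{1/4}$. Write $G=\sqrt{1-t^2}\,G'+tG''$ with independent standard Gaussian matrices $G'$ and $G''$. Typically both have norm at most $C\sqrt n$, and then $\|G-G'\|\le Ct\sqrt n$. By Lemma~\ref{lem:width} and Sudakov's inequality, $K_\rho(G')$ typically has a $\rho^{3/8}$-net with at most $e^{C\eta n}$ points. We choose this net as a function of $G'$. By Corollary~\ref{cor:H} and \eqref{eq:conc}, the matrix $G$ typically satisfies
\begin{equation}\label{eq:margin}
N(2\eta)\ge\mu_m-C\eta n .
\end{equation}

Assume these events. Let $x$ be a generic unit vector such that $S=I(x)$ has $n+j-1$ elements. Then
\[
\#\{i:\ip{x}{g_i'}>\rho\}\le|S|+Ct^2n/\rho^2\le\mu_m+\rho n,
\]
so $x\in K_\rho(G')$. Let $x'$ be the nearest point of the net, and set $S'=\{i:\ip{x'}{g_i'}>\eta\}$. Since $\|Gx-G'x'\|\le C\rho^{3/8}\sqrt n$, at most $C\eta n$ coordinates of $Gx-G'x'$ have modulus at least $\eta$. Every other index in $S\triangle S'$ satisfies $0<\ip{x}{g_i}\le2\eta$. By \eqref{eq:margin}, there are at most $|S|-N(2\eta)\le C\eta n$ such indices. Thus $|S\triangle S'|\le C\eta n$.

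It follows that $S$ belongs to a list of at most $e^{C\eta\log(1/\eta)n}$ sets of size $n+j-1$, and this list depends only on $G'$. Condition on $G'$ and apply Lemma~\ref{lem:smin} to each set in the list, with
\[
\delta=\exp\big(-C'\tfrac nj\,\eta\log\tfrac1\eta\big).
\]
For a large constant $C'$, the total failure probability is at most $e^{-\eta n}$. Hence typically $\sigma_{\min}(G_S)\ge\sqrt n\,\delta\rho^2j/n$ for all these sets. Since $\frac nj\eta\ge(n/j)^{3/4}$ and $\rho\ge j/n$, the factor $\rho^2j/n$ can be absorbed into the exponential.
\end{proof}

\begin{proof}[Proof of Theorem 2]
With high probability, Proposition~\ref{prop:edge} holds for all $n\le m\le10n$ and all $j$ simultaneously.

(i) The exponent in Proposition~\ref{prop:edge} is at most $Cn^{7/8}\log^{5/4}n$ in modulus. Together with Theorem~\ref{thm:FH}, this proves the claim for $n\le m\le10n$. For $m<n$ the layer is never one-to-one. For $m=10n$ it is one-to-one with high probability, and adding rows cannot decrease $\kappa_L$.

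(ii) By Theorem~\ref{thm:count}, Proposition~\ref{prop:mu} and $\alpha_*<10$, with high probability
\[
(1+\varepsilon/10)n\le\min_x|I(x)|\le n+\lfloor\varepsilon n\rfloor .
\]
Thus only values $j\ge\varepsilon n/10$ occur. For these we have $\rho=4j/n$, and Proposition~\ref{prop:edge} gives the lower bound.

For the upper bound, set $d=\lfloor\varepsilon n\rfloor\le n/2$. Szarek \cite{Sza} proved that the $(d+1)$th smallest singular value of a standard Gaussian $n\times n$ matrix exceeds $Cd/\sqrt n$ with probability at most $Ce^{-cd^2}$. With high probability this happens for none of the at most $2^m$ square submatrices $G_S$ with $|S|=n$. A smallest activated set arises from one of these by adding at most $d$ rows. By interlacing, its least singular value is at most $Cd/\sqrt n$. Hence $\kappa_L\le\sqrt A\le C\varepsilon\sqrt n$.
\end{proof}

Theorem 2 leaves a gap between a power and a stretched exponential.

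\begin{problem}
For Gaussian layers with $m/n\to\alpha_*+\varepsilon$, at what rate does $\kappa_L/\sqrt n$ vanish as $\varepsilon\to0$? Is it faster than every power of $\varepsilon$?
\end{problem}

\end{document}
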